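# The Deception Bonus in Large Random Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player can profit by misleading a learning opponent. The known examples are specially structured, however, and finding the best deception is NP-hard. We determine what deception is worth in a typical large game. In an $n\times n$ game with independent standard Gaussian payoffs, the best fixed mixed strategy earns $(1+o(1))\sqrt{(1+\sqrt2)\ln n}$ per round. We prove that the best sequence of actions earns $(1+o(1))\sqrt{(7/2)\ln n}$ per round against every mean-based learner, including Empirical Risk Minimization (ERM) and Hedge. Thus almost every large Gaussian game has a deception bonus of about 20%. We also find the exact leading constant for every nonpositive correlation between the players' payoffs, both against ERM and against mean-based no-regret learners. Against ERM the constant does not depend on the correlation, even when the game is zero-sum. A near-optimal deceptive strategy uses a bounded number of actions and can be found in $O(n^2)$ time. The matching upper bound covers all action sequences and rests on a sharp Hardy-type inequality for arbitrarily interleaved schedules.

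## 1 Introduction

In this paper, we ask how much deception is worth in a typical game. Ahmadi, Blum, Chakarov and Dutz [1] study a player, the *optimizer*, whose opponent reacts only to how often each action has been played. They define the *deception bonus* as the amount by which the best sequence of actions outperforms the best announced mixed strategy. They construct games where the bonus is arbitrarily large and games where it is zero, and they show that optimal deception is NP-hard to approximate.

Which of these behaviors is typical? To find out, [1] measure the bonus in small random games. It turns out to be large in zero-sum games and small in general-sum games. These experiments leave three questions open. Does a large game with no special structure reward deception? Does it still do so when the opponent is a randomized no-regret learner? And can the optimizer find the best deception efficiently?

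For Gaussian games, the answer to all three questions is yes. Such a game contains a few very lucrative entries, but their columns are usually poor replies to their rows. Moreover, whenever the optimizer leans on a few rows, one of the opponent's many other columns happens to do well against them. A fixed mixed strategy must pay continually to keep its chosen column ahead of these accidental competitors. A deceptive player can instead make many columns look attractive at once and then exploit them one after another, for growing lengths of time. We show that this is optimal to leading order.

### 1.1 Our Contributions

Our main result (Theorem 1) gives the optimal deceptive payoff for every correlation $\rho\in[-1,0]$ between the two players' payoffs. This range runs from zero-sum games to games with independent payoffs. Table 1 shows its two ends.

**Table 1.** Long-run payoff per round, in units of $\sqrt{\ln n}$, as $n\to\infty$.

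| | Independent payoffs | Zero-sum |
|---|---|---|
| Best non-deceptive play | $\sqrt{1+\sqrt2}\approx1.554$ | $0$ |
| Best play against a mean-based no-regret learner | $\sqrt{7/2}\approx1.871$ | $0$ |
| Best play against ERM | $\sqrt{7/2}\approx1.871$ | $\sqrt{7/2}\approx1.871$ |
| Largest entry of the payoff matrix | $2$ | $2$ |

We first establish structural properties of random games and compute the non-deceptive benchmark (Section 3). We then give an efficient deceptive strategy (Section 4). Against mean-based no-regret learners it is a single sequence that does not depend on the learning rule. Finally, we prove that no strategy does better (Section 5). This is the main technical step, since the optimizer sees the whole game and may interleave all $n$ actions over an arbitrarily long horizon.

### 1.2 Related work

**Optimizing against Online Learners.** Braverman et al. [4] introduced mean-based learners and showed how a seller can exploit them. Deng et al. [6] constructed a game in which these learners concede more than the Stackelberg value, and reduced optimal play to a control problem. Mansour et al. [9] studied which learners never concede more than that value. Our result gives the optimal payoff, to leading order, for almost every large Gaussian game.

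**Hardness.** Near-optimal play is NP-hard in the worst case against ERM [1,2], against Hedge [3], and against broad classes of mean-based learners [13]. We show that on Gaussian games it is easy to come within any fixed fraction of the optimum.

**Random Games.** Correlated Gaussian payoffs are a standard model for studying equilibria and learning dynamics [7,11]. Cosson and Massoulié [5] study the value of random zero-sum games. Su and Vlatakis-Gkaragkounis [12,13] study the surplus available against no-regret learners in zero-sum games, including random ones. That surplus is sublinear in the horizon, whereas the bonus studied here is linear. The closest work to ours is the experimental study in [1].

**Tools.** Our scheduling inequality is related to Copson's reverse form of Hardy's inequality [8, Chapter IX]. We also use an inequality of McMullen and Vitale for the Wills functional [10,14].

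## 2 Model

The optimizer chooses a row $a\in[n]$ and the opponent chooses a column $b\in[n]$ in each of $T$ rounds. They receive $A_{ab}$ and $B_{ab}$, respectively. The optimizer knows both matrices.

**Definition 1 (Random game).** Let $A'$ and $B$ be independent $n\times n$ matrices of independent standard Gaussians. The *random game with correlation* $\rho\in[-1,1]$ is $(A,B)$, where
$$A=\rho B+\sqrt{1-\rho^2}\,A'.$$

Throughout, $\rho$ is fixed, $\ell=\ln n$, and $\sigma=\sqrt{2\ln n}$. Asymptotic notation and "with high probability" (w.h.p.) refer to $n\to\infty$ unless stated otherwise. W.h.p. every entry of $A$, $A'$ and $B$ has absolute value at most $2\sigma$, and we assume this. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product of matrices.

### 2.1 Opponent Strategies

The *score* of column $b$ after the rows $a_1,\dots,a_t$ is $\sum_{i\le t}B_{a_ib}$. ERM plays a column of maximum score, breaking ties in a fixed order.

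**Definition 2 (Mean-based learner [4]).** A learner is *mean-based* if there is a sequence $\gamma_T\to0$ with the following property. In every round, each column whose score trails the maximum by more than $\gamma_TT$ is played with probability at most $\gamma_T$. The sequence $\gamma_T$ may depend on the game.

A learner is *no-regret* if, against every sequence of rows, its expected total payoff is at least the maximum final score minus a term that is $o(T)$ as $T\to\infty$, uniformly over sequences. ERM is mean-based. With their usual tuning, Hedge and Follow-the-Perturbed-Leader are both mean-based and no-regret. All three are count-based in the sense of [1].

### 2.2 Deception and the Non-Deceptive Benchmark

**Definition 3 (Deception bonus [1]).** Let $\mathrm{OPT}_T$ be the largest expected total payoff of a sequence of $T$ rows against the learner. Let $\mathrm{Stack}$ be the largest payoff of a mixed strategy against a best response to it. The *deception bonus* is $\mathrm{OPT}_T-T\cdot\mathrm{Stack}$.

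We fix the game, let $T\to\infty$, and then let $n\to\infty$.

**Theorem 1.** *Fix $\rho\in[-1,0]$ and $\delta>0$. W.h.p. the random game has both of the following properties.*

*(a) Against ERM,*
$$\limsup_{T\to\infty}\left|\frac{\mathrm{OPT}_T}{T}-\frac{\sqrt7}{2}\,\sigma\right|\le\delta\sigma .$$

*(b) Against every mean-based no-regret learner,*
$$\limsup_{T\to\infty}\left|\frac{\mathrm{OPT}_T}{T}-\sqrt{1-\rho^2}\,\frac{\sqrt7}{2}\,\sigma\right|\le\delta\sigma .$$

*When $\rho=0$, part (b) holds for every mean-based learner.*

## 3 Structural Properties of Random Games

Write $z_{ab}=(A'_{ab},B_{ab})/\sigma\in\mathbb R^2$. An entry lies near a given point $z$ with probability $n^{-|z|^2+o(1)}$. So the freedom to choose a row pays for one unit of squared deviation, and the freedom to choose a column pays for another. The first lemma makes this precise. Proofs for this section are in Appendix A.

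**Lemma 1 (Finding a pattern).** *Fix integers $r\le R$ and targets $z^*_{ij}\in\mathbb R^2$ for $i\le R$ and $j\le r$. Suppose that $z^*_{ij}=0$ for $j>i$, and that for every $i$,*
$$\sum_{j<i}|z^*_{ij}|^2<1\qquad\text{and}\qquad\sum_{j\le i}|z^*_{ij}|^2<2 .$$
*W.h.p. one can find, in $O(n^2)$ time, distinct rows $a_1,\dots,a_R$ and distinct columns $b_1,\dots,b_r$ such that $z_{a_ib_j}=z^*_{ij}+o(1)$ for all $i,j$, and every other column $b$ satisfies $\sum_iB_{a_ib}^2\le(1+o(1))\sigma^2$.*

**Lemma 2.** *W.h.p., for all nonnegative $x,y\in\mathbb R^n$,*
$$|x^\top By|\le O(\ell)\,\big(\|x\|_1\|y\|_2+\|x\|_2\|y\|_1\big).$$

The next lemma says that the optimizer cannot avoid accidental competitors. For a nonzero $h\ge0$ with $\|h\|_1\le1$, put
$$\kappa(h)=\min\{1,\log_n\|h\|_2^{-2}\}.$$

**Lemma 3 (Accidental competitors).** *W.h.p., uniformly over all such $h$,*
$$\max_b\,(h^\top B)_b\ \ge\ \sigma\|h\|_2\,\big(1-\kappa(h)-o(1)\big).$$

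These lemmas determine the non-deceptive benchmark.

**Proposition 1.** *W.h.p. $\mathrm{Stack}=(g(\rho)+o(1))\sigma$, where*
$$g(\rho)=\begin{cases}\sqrt{1-\rho^2}, & \rho\le-\sin(\pi/8),\\ \tfrac12\Big(\rho+\sqrt{\rho^2+2+2\sqrt2}\Big), & |\rho|\le\sin(\pi/8),\\ \rho+\sqrt{1-\rho^2}, & \sin(\pi/8)\le\rho\le1/\sqrt2,\\ \sqrt2, & \rho\ge1/\sqrt2.\end{cases}$$

## 4 An Efficient Deceptive Strategy

Consider $k$ row–column pairs, exploited in the order $k,k-1,\dots,1$, with pair $i$ played for about $1/i$ units of time. By the time pair $i$ is used, accidental competitors have scores of about $\sigma/\sqrt i$. To keep up, row $i$ must raise each of the $i-1$ waiting columns at a rate of about $\sigma/(2\sqrt i)$. This uses only $1/4$ of the pair's two units of squared deviation. The other $7/4$ go to the optimizer's payoff, which is the source of the constant $\alpha=\sqrt7/2$.

The strategy uses $k$ groups of $G$ columns. Each column has its own *paying row*, and their common entry has target $z^*$. There are two settings of the parameters:

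- *Against an arbitrary mean-based learner:* $G=1$, $z^*=(\alpha,0)$, and $d=0$.
- *Against ERM with $\rho<0$:* $G=k^2$, $z^*=(\sqrt{1-\rho^2}\,\alpha,\ \rho\alpha)$, and $d=|\rho|\alpha$.

Let $y_i=(iG)^{-1/2}$, $\xi=1/(k\sqrt G)$, and $L=64G(k+1)$. The remaining nonzero targets concern only the $B$-coordinate:

- A paying row of group $i$ has target $(i+1)(y_i-y_{i+1})$ on every column of groups $1,\dots,i-1$.
- Group $i$ has $L$ *lifting rows*, with target $1/(2\sqrt G)$ on each of its columns.
- There are $L$ *opening rows*, with target $y_{k+1}/2$ on all $kG$ columns.

**Algorithm 1.** Durations are rescaled to sum to $T$ and then rounded.

1. Find rows and columns with these targets using Lemma 1.
2. Cycle through the opening rows for duration $2$.
3. For $i=k,k-1,\dots,1$:
   - **Lift.** Cycle through the lifting rows of group $i$ for duration $2\sqrt G\,\big(y_i-y_{i+1}+\xi+\frac{d}{(i+1)G}\big)$.
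   - **Harvest.** For duration $1/(i+1)$, play the paying row of the highest-scoring column of group $i$, breaking ties as ERM does.

**Theorem 2.** *For every $\delta>0$ there is a $k$ such that w.h.p. Algorithm 1 has the following guarantees for all sufficiently large $T$.*

*(a) For $\rho<0$, it earns at least $(\alpha-\delta)\sigma$ per round against ERM.*

*(b) For every $\rho$, it earns at least $(\sqrt{1-\rho^2}\,\alpha-\delta)\sigma$ per round in expectation against every mean-based learner.*

The proof is in Appendix B. The number of rows used depends only on $\delta$.

## 5 A Matching Upper Bound

We place the $T$ rounds on the time interval $[0,1]$. A *play* is a sequence of row–column pairs, each occupying an interval of length $1/T$. For a play, define:

- $\pi_{ab}$, the total time spent on the pair $(a,b)$, so that the average payoff is $\langle\pi,A\rangle$;
- $h_a(t)$, the time spent on row $a$ up to time $t$, with $h_a=h_a(1)$;
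- $H(t)=\|h(t)\|_2$ and $S(t)=H(t)^2$;
- the scores $s(t)=B^\top h(t)$ and their maximum $M(t)=\max_bs_b(t)$.

A play is *$\gamma$-tracking* if, throughout each round, the column being played has score at least $M(t)-\gamma$. It is *regular* if every positive $\pi_{ab}$ is at least $n^{-4}$.

**Theorem 3.** *Let $\rho\le0$. W.h.p. every $n^{-3/2}$-tracking play, of any length, satisfies $\langle\pi,A\rangle\le(\sqrt7/2+o(1))\sigma$.*

To prove this, we attach a matrix $W$ to each play. Tracking forces $\langle W,B\rangle$ to be large. We then show that a random game has no room for both $\langle W,B\rangle$ and $\langle\pi,A\rangle$ to be large.

### 5.1 A Certificate for Every Play

Below, sums over columns include only those used in the play. For each such column $b$, choose a row $a(b)$ maximizing $\pi_{ab}$. Let $t_b$ be the end of the last round in which $(a(b),b)$ is played. These times are distinct.

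Put $\varepsilon=1/\ell$. Let $w_b$ be the largest integer power of $1+\varepsilon$ that is at most $\pi_{a(b)b}/H(t_b)$, and set
$$m_b=w_bH(t_b),\qquad \kappa_b=\kappa(h(t_b)).$$
Then $w_b\le1$ and $\sum_bm_b\le1$. Define
$$c(t)=\min\Big\{c:\sum_{b:\,t_b\ge t}\min(c,w_b)^2\ge1\Big\},\qquad v_b(t)=\min(c(t),w_b)\,\mathbf 1[t\le t_b],$$
with $c(t)=\infty$ if there is no such $c$.

The vector $v(t)$ weights the columns that are still to be exploited. It has Euclidean norm at most $1$. The function $c$ is nondecreasing, so each $v_b$ is nondecreasing until it drops to zero after $t_b$. Let $V=\sum_bv_b$ and $\Delta_b=V(t_b)-V(t_b+)$, with $V(1+)=0$. Finally, put
$$W_{ab}=\int_0^1v_b\,dh_a,\qquad \Gamma=\sum_bH(t_b)\Delta_b,\qquad \mathrm{cost}=\sum_{a,b}\frac{W_{ab}^2}{\min(h_a,m_b)},$$
where unused rows are omitted.

**Lemma 4 (Scheduling inequality).** *Every play satisfies $0\le H(t_b)\Delta_b\le m_b$ for all $b$, and*
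$$\mathrm{cost}\ \le\ 1+4\Gamma-2\sum_bm_b .$$
*In particular, $\mathrm{cost}\le3$.*

**Lemma 5 (Gaussian bound).** *Let $\rho\le0$ and fix $p,\lambda>0$. W.h.p. every regular play satisfies*
$$\frac{\langle\pi,A\rangle+\lambda\langle W,B\rangle}{\sigma}\ \le\ \frac{1+\lambda^2\,\mathrm{cost}}{2p}+\frac p2\Big(1+\sum_b(1-\kappa_b)m_b\Big)+o(1).$$

Both lemmas are proved in Appendix C.

### 5.2 Completing the Proofs

*Proof of Theorem 3.* Delete all rounds whose pair has $\pi_{ab}<n^{-4}$, and rescale time to $[0,1]$. The deleted time is at most $n^{-2}$. The new play is therefore regular and $2n^{-3/2}$-tracking, and its payoff has changed by $o(1)$.

Summation by parts gives
$$\langle W,B\rangle=\sum_j\int v_j\,ds_j=\sum_b\sum_js_j(t_b)\big(v_j(t_b)-v_j(t_b+)\big).$$
For $j\ne b$, the last factor is nonpositive and $s_j(t_b)\le M(t_b)$. For $j=b$, it lies in $[0,1]$ and $s_b(t_b)\ge M(t_b)-2n^{-3/2}$. Lemmas 3 and 4 now give
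$$\langle W,B\rangle\ \ge\ \sum_bM(t_b)\Delta_b-o(1)\ \ge\ \sigma\Big(\Gamma-\sum_b\kappa_bm_b-o(1)\Big).$$
Apply Lemma 5 with $p=2/\sqrt7$ and $\lambda=1/\sqrt7$. The terms in $\kappa_b$ cancel, and Lemma 4 yields
$$\frac{\sqrt7\,\langle\pi,A\rangle}{\sigma}\ \le\ \frac{11}4+\sum_bm_b+\frac{\mathrm{cost}}4-\Gamma+o(1)\ \le\ 3+\frac12\sum_bm_b+o(1)\ \le\ \frac72+o(1).\qquad\square$$

*Proof of Theorem 1.* The lower bounds follow from Theorem 2. For ERM with $\rho=0$, we use its part (b).

For the upper bounds, take a realized play against a mean-based learner. Whenever the chosen column trails by more than $\gamma_TT$, replace it with a leading column. The expected fraction of changed rounds is at most $n\gamma_T$, which vanishes as $T\to\infty$. For large $T$ the resulting play is $n^{-3/2}$-tracking. Theorem 3 thus proves (a) and the final statement.

For (b), apply the same argument to the game $(A',B)$, which has correlation zero. It gives $\limsup_T\mathbb E\langle\pi,A'\rangle\le(\alpha+o(1))\sigma$. No regret and Lemma 3 give $\liminf_T\mathbb E\langle\pi,B\rangle\ge-o(\sigma)$. Since $A=\rho B+\sqrt{1-\rho^2}A'$ and $\rho\le0$, the bound follows. $\square$

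Comparing Theorem 2(b) with Proposition 1 also gives information about positive correlations.

**Corollary 1.** *For $-1<\rho\le0.3$, w.h.p. the deception bonus against every mean-based learner is $\Theta(T\sqrt{\ln n})$ for large $T$. For $\rho\ge1/\sqrt2$, w.h.p. it is at most $o(T\sqrt{\ln n})$ against every opponent.*

*Proof.* For $-1<\rho\le-\sin(\pi/8)$ we have $\alpha\sqrt{1-\rho^2}=\alpha g(\rho)>g(\rho)$. On $[-\sin(\pi/8),0]$ we have $g<1.1$ and $\alpha\sqrt{1-\rho^2}>1.2$. On $[0,0.3]$ we have $g<1.26<\alpha\sqrt{1-\rho^2}$. The upper bounds hold because the largest entry of $A$ is $(\sqrt2+o(1))\sigma$. $\square$

## 6 Discussion and Future Work

We determined the optimal deceptive payoff in large Gaussian games with nonpositively correlated payoffs, and showed that it can be approached efficiently. Corollary 1 supports the suggestion of [1] that competition favors deception and cooperation does not. Independent Gaussian payoffs fall on the competitive side.

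Our results are asymptotic, and the tails of the payoff distribution matter. The experiments of [1] use small games with payoffs uniform on $[-1,1]$. With independent uniform payoffs, the best pure commitment is a maximum of $n$ independent uniform variables. It is already $1-o(1)$, which leaves almost no room for a bonus.

**Open questions and future work.** What is the exact constant for $0<\rho<1/\sqrt2$, and at which correlation does the leading-order bonus disappear? What is the constant against the memory-limited learners of [1]? Algorithm 1 does not apply to them, since it relies on scores built up over the whole horizon. Finally, it would be interesting to know how the bonus depends on the tails of the payoff distribution.

## Appendix A. Proofs from Section 3

*Proof of Lemma 1.* Split the rows into $R$ pools and the columns into $r$ pools, each of size $\Theta(n)$. Say that an entry *matches* a target if it is within distance $1/\sigma$ of it. For a target $z$, this has probability $n^{-|z|^2+o(1)}$, and the probability is at most $1/2$.

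For $i=1,\dots,R$, find the rows of pool $i$ that match their targets on the previously chosen columns. W.h.p. there are $n^{1-\sum_{j<i}|z^*_{ij}|^2+o(1)}$ such rows. If $i>r$, take the first one. If $i\le r$, scan the entries of these rows in column pool $i$ until one matches $z^*_{ii}$, and take its row and column. The expected number of matching entries is $n^{2-\sum_{j\le i}|z^*_{ij}|^2+o(1)}$, so the scan succeeds w.h.p.

No entry is tested twice. Condition on the outcomes of all the tests. The entries in the chosen rows other than the matched ones remain independent. Each is either untested or has failed one test, so its density is at most twice the Gaussian density. Hence $z_{a_ib_j}=o(1)$ for $j>i$ w.h.p. The last claim follows from a chi-square tail bound with $R$ degrees of freedom and a union bound over the columns. $\square$

*Proof of Lemma 2.* By a union bound, w.h.p. all sets of rows $R$ and columns $C$ satisfy
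$$\Big|\sum_{R\times C}B_{ab}\Big|\le3\sqrt{\ell\,|R||C|(|R|+|C|)}\le3\sqrt\ell\,\Big(|R|\sqrt{|C|}+\sqrt{|R|}\,|C|\Big).$$
Integrate this over the level sets of $x$ and $y$. If $y_{(1)}\ge y_{(2)}\ge\cdots$ are the sorted coordinates of $y$, then
$$\int_0^\infty\sqrt{|\{b:y_b>u\}|}\,du=\sum_iy_{(i)}\big(\sqrt i-\sqrt{i-1}\big)\le\sqrt{1+\ell}\,\|y\|_2 ,$$
and likewise for $x$. $\square$

*Proof of Lemma 3.* Write $H=\|h\|_2$. W.h.p. $\|B\mathbf 1\|_2\le2n$, so the average score is at least $-2H$. This proves the claim when $H^2\le2\ell^4/n$, since then $\kappa(h)=1-o(1)$.

For an integer $1\le k\le n/\ell^2$, let $q_k=\sqrt{2\ln(n/(k\ell^2))}$. There are at most $(n+1)^k$ vectors $h'\ge0$ with $\|h'\|_1\le1$ whose coordinates are multiples of $1/k$. For each one, the number of columns with $(h'^\top B)_b\ge q_k\|h'\|_2$ is binomial with mean $\Omega(k\ell^{3/2})$. By Chernoff's bound and a union bound, w.h.p. this number is at least $k$ for every $k$ and $h'$.

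Now suppose $H^2>2\ell^4/n$. Take $k=\lceil\ell^2/H^2\rceil$ and round $h$ down to such a vector $h'$. Then $\|h-h'\|_2\le k^{-1/2}\le H/\ell$. Let $y$ be uniform on $k$ of the columns just found. Lemma 2 gives $|(h-h')^\top By|=O(\ell/\sqrt k)=O(H)$. Therefore
$$h^\top By\ge q_k(1-1/\ell)H-O(H).$$
Since $\sqrt x\ge x$ on $[0,1]$, we have $q_k\ge\sigma(1-\kappa(h)-o(1))$. $\square$

*Proof of Proposition 1.* Put $\chi=\sqrt2-1$ and
$$K=\{z=(z_1,z_2):\ z_2\ge0,\ \ |z|\le1+\chi\min(z_2,1)\}.$$
We show that $\mathrm{Stack}/\sigma$ tends to the maximum of $\sqrt{1-\rho^2}\,z_1+\rho z_2$ over $K$.

**Upper bound.** Fix $r$. By a union bound, w.h.p. any $r'\le r$ entries of a single column satisfy $\sum|z_{ab}|^2\le r'+1+o(1)$. So in each column, the $r$ entries of largest norm satisfy $\sum(|z_{ab}|^2-1)_+\le1+o(1)$, and all others have norm at most $1+1/r$.

The function $u\mapsto(\sqrt{1+u}-1)^2$ is convex and vanishes at zero, so it is superadditive. Hence those $r$ entries satisfy $\sum(|z_{ab}|-1)_+^2\le\chi^2+o(1)$. By Cauchy–Schwarz, for any mixed strategy $x$ the point $z=\sum_ax_az_{ab}$ satisfies
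$$|z|\le1+1/r+\chi\|x\|_2+o(1).$$
If $b$ is a best response to $x$, then Lemma 3 gives $z_2\ge\|x\|_2-o(1)$, because $\|x\|_2\,\kappa(x)\le1/\ell$. Also $\|x\|_2\le1$. Letting $r\to\infty$ proves the upper bound.

**Lower bound.** Take $z$ in the interior of $K$. Choose $0\le p<\min(z_2,1)$ with $|z|<1+\chi p$. Apply Lemma 1 with one column, a first row with target $\sqrt2z/(1+\chi p)$, and $L$ further rows with target $z/(1+\chi p)$. Give weight $p$ to the first row and spread the rest evenly.

The chosen column then has average entry $z+o(1)$. Every other column has score at most $(\sqrt{p^2+1/L}+o(1))\sigma$. For large $L$, the chosen column is therefore the unique best response.

**The maximum.** The set $K$ is the intersection of the half-plane $z_2\ge0$, the disk $|z|\le\sqrt2$, and the ellipse
$$z_1^2+2\chi(z_2-\tfrac12)^2\le\frac1{2\chi}.$$
The maximum over the ellipse is $\frac12\big(\rho+\sqrt{\rho^2+2+2\sqrt2}\big)$. Its maximizer has $z_2\in[0,1]$ exactly when $|\rho|\le\sin(\pi/8)$. In the other three ranges, the maximum over $K$ is attained at $(1,0)$, at $(1,1)$, and on the circle, respectively. $\square$

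## Appendix B. Proof from Section 4

*Proof of Theorem 2.* List the paying rows first, in increasing order of group. For a paying row of group $i$, the squared targets on the earlier columns sum to
$$(i-1)G(i+1)^2(y_i-y_{i+1})^2=\frac{i^2-1}{i(\sqrt i+\sqrt{i+1})^2}<\frac14 .$$
Also $|z^*|^2=7/4$, and the squared targets of any other row sum to at most $1/4$. So Lemma 1 applies.

The opening and the lifts have total duration at most
$$2+2\sqrt G\,y_1+2k\sqrt G\,\xi+\frac{2d}{\sqrt G}\sum_{i=1}^k\frac1{i+1}\le8 .$$

Measure scores in units of $\sigma$ times duration. With $k$ fixed, the statements below hold up to errors that vanish as $n,T\to\infty$.

The opening raises every selected column to $y_{k+1}$. Harvest $i$ raises groups $1,\dots,i-1$ from $y_{i+1}$ to $y_i$. During that harvest, a column of group $i$ whose paying row has been used for duration $u$ has score
$$y_i+\xi+d\Big(\frac1{(i+1)G}-u\Big).$$
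Some column of the group has $u\le1/((i+1)G)$, so the highest score in the group is always at least $y_i+\xi$. If $d>0$, the algorithm always plays a row whose usage is smallest, up to the vanishing error. If $d=0$, the group has only one row. In both cases each paying row ends with usage $1/((i+1)G)$, and the group's scores end at $y_i+\xi$ and stay there.

It remains to consider the unselected columns. Through harvest $i$, the squared durations of all the rows sum to at most
$$\sum_{j=i}^k\frac1{(j+1)^2G}+\frac{64}L\le\frac1G\Big(\frac1i-\frac1{k+1}\Big)+\frac1{G(k+1)}=y_i^2 .$$
By Lemma 1 and Cauchy–Schwarz, every unselected column has score at most $y_i$.

So throughout harvest $i$, the best column of group $i$ leads every column outside the group by a positive constant. In setting (a), ERM plays the column matched to the optimizer's row, and the payoff is $(\alpha+o(1))\sigma$. In setting (b), a mean-based learner plays that column with probability at least $1-n\gamma_T$, and the payoff is $(\sqrt{1-\rho^2}\,\alpha+o(1))\sigma$.

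The harvests have total duration $\ln k-O(1)$. All other rounds thus form an $O(1/\ln k)$ fraction of the game, and each pays at least $-2\sigma$. Taking $k$ large completes the proof. $\square$

## Appendix C. Proofs from Section 5

### C.1 Proof of Lemma 4

For each $b$, *mark* the first $m_b$ units of time in which $(a(b),b)$ is played. Let $m_b(t)$ be the time marked for $b$ up to $t$. All of it precedes $t_b$. Since $h_{a(b)}(t)\ge m_b(t)$, we have
$$d(h_a^2)\ge\sum_{b:\,a(b)=a}d(m_b^2)$$
as measures in time. Inside differentials, $h_a$ and $m_b$ denote functions of $t$. Put $D(t)=H(t)c(t)$, which is nondecreasing.

**Step 1: Bounding the cost by an integral.** We claim that for every row $a$ and column $j$,
$$\frac{W_{aj}^2}{\min(h_a,m_j)}\le\int v_j^2\,dh_a+\int v_j^2\Big[\frac{d(h_a^2)}{m_j}-\sum_{b:\,a(b)=a}\frac{d(m_b^2)}{\max(m_b,m_j)}\Big].\tag{1}$$
If $h_a\le m_j$, this follows from Cauchy–Schwarz, since the bracket is nonnegative. Otherwise, write
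$$\frac{W_{aj}^2}{m_j}=\sum_{b:\,a(b)=a}\frac{(\int v_j\,dm_b)^2}{\max(m_b,m_j)}+\iint v_j(t)\,v_j(t')\,k(t,t')\,dh_a(t)\,dh_a(t').$$
Here $k(t,t')=1/m_j-1/\max(m_b,m_j)$ if both times are marked for the same $b$, and $k(t,t')=1/m_j$ otherwise.

By Cauchy–Schwarz, the first sum is at most $\int v_j^2\,dh_a$. In the double integral, $k\ge0$ and $v_j(t)v_j(t')\le v_j(\max(t,t'))^2$. Integrating out the earlier time gives the second term of (1).

Now sum (1) over $a$ and $j$, and use $1/x=\int_x^\infty d\theta/\theta^2$. With
$$Z_\theta(t)=\sum_{m_b\le\theta}v_b(t)^2,\qquad S_\theta(t)=\sum_{m_b\le\theta}m_b(t)^2,$$
we obtain
$$\mathrm{cost}\le1+\int_0^\infty\frac{d\theta}{\theta^2}\int_0^1Z_\theta\,d(S-S_\theta).\tag{2}$$

**Step 2: Two expressions for $\Gamma$.** For every $t$,
$$V(t)=\int_0^\infty\min\Big\{1,\sum_{t_b\ge t}\min(r,w_b)^2\Big\}\frac{dr}{2r^2}.\tag{3}$$
Indeed, if $c=c(t)$ is finite, the range $r\le c$ contributes $\sum_b(v_b-v_b^2/(2c))=V-1/(2c)$, and the rest contributes $1/(2c)$. If $c=\infty$, each remaining column contributes $w_b$. Removing one column from (3) shows that $0\le\Delta_b\le w_b$, which is the first claim of the lemma.

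For $\theta>0$, the function
$$Q_\theta(t)=\sum_{t_b\ge t}\min(\theta/H(t),w_b)^2$$
is nonincreasing and left-continuous. Moreover, $Q_\theta(t)\ge1$ exactly when $D(t)\le\theta$. These times form an interval $(0,t_\theta]$, with $t_\theta=0$ if it is empty. Let
$$f_\theta=1-\sum_{t_b>t_\theta}\min(\theta/H(t_\theta),w_b)^2\ \ge0,$$
and let $f_\theta=0$ if $t_\theta=0$. Note that $f_\theta=0$ unless some $t_b$ equals $t_\theta$. Substituting $r=\theta/H(t_b)$ in (3) gives
$$2\Gamma=\int_0^\infty\frac{d\theta}{\theta^2}\Big[\sum_{t_b>t_\theta}\min(\theta,m_b)^2+S(t_\theta)f_\theta\Big].\tag{4}$$

Summation by parts also gives $2\Gamma=2\int V\,dH=\int\sum_b\frac{v_b^2}{Hv_b}\,dS$, where the sum is over $v_b>0$. We have $Hv_b\le\min(D,m_b)$, and $\|v(t)\|_2=1$ for $0<t\le t_\theta$. Hence
$$2\Gamma\ge\int_0^\infty\frac{d\theta}{\theta^2}\Big[S(t_\theta)+\int_{t_\theta}^1Z_\theta\,dS\Big].\tag{5}$$

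Combining (2), (4) and (5), we get $1+4\Gamma-\mathrm{cost}\ge\int_0^\infty I_\theta\,d\theta/\theta^2$, where
$$I_\theta=S_\theta(t_\theta)+\int_{t_\theta}^1Z_\theta\,dS_\theta+\int_0^{t_\theta}(1-Z_\theta)\,d(S-S_\theta)+\sum_{t_b>t_\theta}\min(\theta,m_b)^2+S(t_\theta)f_\theta .$$

**Step 3: One threshold at a time.** Fix $\theta$, and call a column *small* if $m_b\le\theta$. Write
$$S_0=S(t_\theta),\qquad \mu=\sum_{b\text{ small},\ t_b>t_\theta}w_b^2,\qquad \nu=\mu+f_\theta\le1 .$$

If $t>t_\theta$, every small column with $t_b\ge t$ has $w_b\le\theta/H(t)<c(t)$. So $Z_\theta(t)=\sum_{b\text{ small},\,t_b\ge t}w_b^2$ for these $t$, and this is nonincreasing and at most $1$.

Consider the first two terms of $I_\theta$. A small column with $t_b\le t_\theta$ contributes $m_b^2$. One with $t_b>t_\theta$ contributes at least $m_b^2Z_\theta(t_b)\ge S_0w_b^2Z_\theta(t_b)$. The sum of $w_b^2Z_\theta(t_b)$ over the latter columns is at least $\mu^2/2$. Therefore
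$$S_\theta(t_\theta)+\int_{t_\theta}^1Z_\theta\,dS_\theta\ \ge\sum_{b\text{ small},\ t_b\le t_\theta}m_b^2+\frac{S_0\mu^2}2.\tag{6}$$

Next take $0<t\le t_\theta$. Put $\tau=H(t)/H(t_\theta)$ and $r=c(t)H(t_\theta)/\theta$. Both are at most $1$, and $\tau r=D(t)/\theta$. Counting only the non-small columns with $t_b>t_\theta$ gives $1-Z_\theta(t)\ge r^2(1-\nu)$. Also
$$2\tau r-1-r^2(1-\nu)=r(2\tau-2+\nu r)-(1-r)^2\le(2\tau-2+\nu)_+ .$$
Since $0\le d(S-S_\theta)\le dS=2S_0\tau\,d\tau$ and $\int_0^1(2\tau-2+\nu)_+\,d\tau=\nu^2/4$, it follows that
$$\int_0^{t_\theta}(1-Z_\theta)\,d(S-S_\theta)\ \ge\int_0^{t_\theta}\Big(\frac{2D}\theta-1\Big)\,d(S-S_\theta)-\frac{S_0\nu^2}2.\tag{7}$$

Finally, $\nu^2/2\le\mu^2/2+f_\theta$. Thus (6) and (7) give
$$I_\theta\ \ge\sum_{m_b\le\theta}m_b^2+\sum_{m_b>\theta}\theta^2\,\mathbf 1[D(t_b)>\theta]+\int_0^{t_\theta}\Big(\frac{2D}\theta-1\Big)\,d(S-S_\theta).$$

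**Step 4: Integrating over thresholds.** Against $d\theta/\theta^2$, the first term integrates to $\sum_bm_b$ and the second to $\sum_b\min(m_b,D(t_b))$.

For the third, write $S-S_\theta$ as $S-\sum_bm_b(t)^2$ plus $\sum_{m_b>\theta}m_b(t)^2$. For $D\le m\le\infty$,
$$\int_D^m\Big(\frac{2D}\theta-1\Big)\frac{d\theta}{\theta^2}=\frac{m-D}{m^2},$$
which is read as zero when $m=\infty$. The first part therefore contributes nothing, and the second contributes
$$\sum_b\int\frac{(m_b-D(t))_+}{m_b^2}\,d\big(m_b(t)^2\big)\ \ge\ \sum_b\big(m_b-D(t_b)\big)_+ .$$
The three contributions sum to at least $2\sum_bm_b$, as required. Since $\Gamma\le\sum_bm_b\le1$, we also get $\mathrm{cost}\le3$. $\square$

### C.2 Proof of Lemma 5

We use the following inequality [10,14]. If $(Y_x)$ is a bounded centered Gaussian process, then
$$\ln\mathbb E\exp\sup_x\Big(Y_x-\tfrac12\operatorname{Var}Y_x\Big)\le\mathbb E\sup_xY_x.\tag{8}$$
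If the variables $Y_x$ span a space of dimension at most $q$, maximizing over the whole span also gives
$$\ln\mathbb E\exp\sup_x\Big(Y_x-\tfrac{1+\varepsilon}2\operatorname{Var}Y_x\Big)\le\frac q2\ln(1+1/\varepsilon).\tag{9}$$

**Step 1: Coarsening time.** For every $t$,
$$\sum_{t_b\le t}m_b^2\le S(t).\tag{10}$$
Regularity gives $m_b\ge n^{-4}/2$. Hence
$$\sum_bw_b^2\le\sum_b\frac{m_b^2}{\sum_{t_j\le t_b}m_j^2}=O(\ell).$$

Put $\eta=\ell^{-4}$. We divide $(0,1]$ into right-closed intervals called *epochs*. The first ends at $\min_bt_b$. Each later epoch ends as soon as $S$ has grown by a factor $1+\eta$, or the sum of $w_b^2$ over the times $t_b$ in it exceeds $\eta$. There are $O(\ell^5)$ epochs.

Let $\tilde t_b$ be the last epoch endpoint that is at most $t_b$, and let $\tilde W_{ab}=\int_0^{\tilde t_b}v_b\,dh_a$. Then $0\le\tilde W\le W$. We claim that
$$\langle W-\tilde W,B\rangle\le O(1).\tag{11}$$
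On $[\tilde t_b,t_b]$, the function $v_b$ is nondecreasing and at most $w_b$. So column $b$ contributes at most $w_b(s_b(t_b)-s_b(t'_b))$ to (11), where $t'_b$ minimizes $s_b$ on that interval.

Fix an epoch other than the first. Let $e$ be its start and $x$ the increment of $h$ over it. Let $w'$ be the restriction of $w$ to the columns with $t_b$ in its interior. For any times $r_b$ in the closure of this epoch,
$$\Big|\sum_bw'_b\big(s_b(r_b)-s_b(e)\big)\Big|\le O(\ell^2)\big(\|x\|_1\|w'\|_2+\|x\|_2\|w'\|_1\big).\tag{12}$$

To see this, sort the columns as $b_1,b_2,\dots$ by $r_b$, and let $x_1,x_2,\dots$ be the successive increments of $h$. The sum in (12) equals $\sum_{i\le j}w'_{b_j}(x_i^\top B)_{b_j}$. Dyadic splitting partitions $\{(i,j):i\le j\}$ into $O(\ell)$ families of rectangles. Within a family, the rectangles have disjoint $i$-ranges and disjoint $j$-ranges. Applying Lemma 2 to each rectangle gives (12).

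By construction, $\|w'\|_2\le\sqrt\eta$. Also $\|x\|_2^2\le\eta S(e)$, so $\|x\|_2\,w'_b\le\sqrt\eta\,m_b$. Apply (12) with $r_b=t_b$ and with $r_b=t'_b$, and sum over the epochs. The total is $O(\ell^2\sqrt\eta)=O(1)$, which proves (11).

Give column $b$ a *label* consisting of $w_b$ and the index $i(b)$ of the epoch ending at $\tilde t_b$. There are $O(\ell^7)$ possible labels. For an epoch index $i$ and a power $r\in[n^{-4}/2,1]$ of $1+\varepsilon$, define
$$\phi^{i,r}_b=\mathbf 1[i\le i(b)]\,\min(r,w_b).$$
Since $c(t)\ge n^{-1/2}$, the vector $(v_b(t)\mathbf 1[t\le\tilde t_b])_b$ is always a convex combination of two such vectors, each of norm at most $1+\varepsilon$. Thus row $a$ of $\tilde W$ lies in $h_a$ times the convex hull of the vectors $\phi^{i,r}$ of norm at most $2$.

**Step 2: A union bound over patterns.** A *pattern* consists of:

- a set $R$ of rows and a set $C$ of columns, not both empty;
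- sizes $\bar h_a$ for $a\in R$ and $\bar m_b$ for $b\in C$, each a power of $1+\varepsilon$ in $[n^{-4},1]$;
- a label for each column of $C$;
- a set of edges $E\subseteq R\times C$.

Rows of equal size form a *class*, and so do columns of equal size. There are $O(\ell^2)$ possible sizes. Let $N_a$ and $N_b$ be the cardinalities of the classes containing $a$ and $b$. Define the *length* of a pattern as
$$\Lambda=\sum_{a\in R}\ln\frac n{N_a}+\sum_{b\in C}\ln\frac n{N_b}+\sum_{(a,b)\in E}\ln N_a+20\,(|R|+|C|+|E|)\ln\ell .$$

We first check that the sum of $e^{-\Lambda}$ over all patterns is $o(1)$. Summing over $E$ contributes the factor
$$\prod_{a\in R,\,b\in C}\big(1+\ell^{-20}/N_a\big)\le2^{|C|}.$$
Labels contribute $O(\ell^7)$ per column. A class of cardinality $N$ can be chosen in at most $(en/N)^N$ ways. So the total is at most $\big(\sum_{N\ge0}\ell^{-12N}\big)^{O(\ell^2)}-1=o(1)$.

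Now fix a pattern, and let $\theta_0$ be its smallest size. Its labels determine the vectors $\phi^{i,r}\in\mathbb R^C$. Let $\Phi$ be the convex hull of $0$ and those of norm at most $2$. Call $X\in\mathbb R^{R\times C}$ *admissible* if each row has the form
$$X_{ab}=\frac{\bar h_a\,\phi_b}{\min(\bar h_a,\bar m_b)}$$
for some $\phi\in\Phi$, which may depend on $a$. Put $u=\sigma/p$ and
$$Y(X)=\sum_{(a,b)\in E}A_{ab}+\lambda\sum_{R\times C}X_{ab}B_{ab}.$$

Consider the contribution of row $a$ to $uY(X)$. Because $\rho\le0$ and $X\ge0$, its variance is at most $u^2(|E_a|+\lambda^2\|X_a\|_2^2)$, where $E_a$ is the set of edges in that row. The admissible rows form a polytope with $O(\ell^7)$ vertices, each of norm at most $2\bar h_a/\theta_0$. So the smaller of the right sides of (8) and (9) is at most
$$\omega_a=O\Big(\min\big\{\sigma\sqrt{\ln\ell}\;\bar h_a/\theta_0,\ \ell^8\big\}\Big).$$

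The rows are independent. By Markov's inequality and the union bound, w.h.p. every pattern and every admissible $X$ satisfy
$$uY(X)\le\frac{(1+\varepsilon)u^2}2\big(|E|+\lambda^2\|X\|_F^2\big)+\Lambda+\sum_{a\in R}\omega_a.\tag{13}$$

**Step 3: Slicing a play into patterns.** Take a regular play. Let $\bar h_a$ and $\bar m_b$ be $h_a$ and $\max_a\pi_{ab}$ rounded up to powers of $1+\varepsilon$. Then $m_b\le\bar m_b\le(1+\varepsilon)^2m_b$. For $\theta>0$, consider the pattern with
$$R_\theta=\{a:\bar h_a>\theta\},\qquad C_\theta=\{b:\bar m_b>\theta\},\qquad E_\theta=\{(a,b):\pi_{ab}>\theta\}.$$
Let $X_\theta$ be the restriction of $\tilde W_{ab}/\min(\bar h_a,\bar m_b)$ to $R_\theta\times C_\theta$. It is admissible by Step 1, and
$$\int_0^\infty Y(X_\theta)\,d\theta=\langle\pi,A\rangle+\lambda\langle\tilde W,B\rangle,\qquad\int_0^\infty|E_\theta|\,d\theta=1,\qquad\int_0^\infty\|X_\theta\|_F^2\,d\theta\le\mathrm{cost}.$$

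The smallest size in this pattern exceeds $\theta$. So the terms $\omega_a$ integrate to $O\big(\sigma(\ln\ell)^{3/2}\sum_a\bar h_a\big)=o(\ell)$.

A class is either wholly present or wholly absent at level $\theta$, so $N_a$ and $N_b$ do not depend on $\theta$. Since $\sum_b\pi_{ab}=h_a$, the lengths integrate to
$$\sum_a\bar h_a\ln\frac n{N_a}+\sum_ah_a\ln N_a+\sum_b\bar m_b\ln\frac n{N_b}+O(\ln\ell)\ \le\ \ell+\sum_bm_b\ln\frac n{N_b}+o(\ell).$$

It remains to compare $N_b$ with $\kappa_b$. In a column class of cardinality $N$, consider the columns with $H(t_b)\le N^{-1/2}\ell^{-3}$. By (10) and Cauchy–Schwarz, their values $m_b$ sum to at most $\ell^{-3}$. Over all classes, this sum is $o(1)$. Every other column has $\kappa_b\le\log_nN_b+o(1)$. Hence
$$\sum_bm_b\ln\frac n{N_b}\le\ell\sum_b(1-\kappa_b)m_b+o(\ell).$$

Integrate (13) over $\theta$ and divide by $u$. Since $\ell/u=p\sigma/2$ and $\mathrm{cost}\le3$, this gives the claimed bound with $\tilde W$ in place of $W$. Inequality (11) completes the proof. $\square$
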